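# The Optimal Variance of Wide Monotone Remedians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The remedian estimates a median from $n=b^k$ observations using $k$ buffers of width $b$. Labo (2024) shows that, for fixed $k$ and $b\to\infty$, its asymptotic variance is $(\pi/2)^{k-1}$ times that of the sample median. We determine how far this factor can fall when each buffer may pass on any nondecreasing, translation-equivariant function of its contents. Among such estimators with a mean-zero root-$n$ limit law at every distribution satisfying Labo's smoothness assumption, the smallest factor is exactly $(\pi/2)^{\lfloor k/2\rfloor}$. For odd $k$, an averaged form of the lower bound needs no assumption on the limit. An explicit estimator attains the bound and keeps the remedian's breakdown point, which is the largest in the class. The variance results extend to other quantiles and unequal widths. Monotonicity is essential: for $k$ times continuously differentiable distributions, a nonmonotone rule attains the factor 1.

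## 1 Introduction

A *remedian* reads $n=b^k$ numbers into $k$ rows of $b$ cells. Whenever a row fills, it hands its median to the next row and empties (Rousseeuw and Bassett, 1990). Labo (2024) studies the wide regime, in which $k$ is fixed and the odd width $b$ grows. For i.i.d. data with median $\bar\mu$ and a density $f$ that is smooth and positive near $\bar\mu$, the final output $T$ satisfies

$$\sqrt n\,(T-\bar\mu)\Longrightarrow \mathcal N\!\left(0,\ \frac{(\pi/2)^{k-1}}{4f(\bar\mu)^2}\right).\tag{1}$$

Each row after the first therefore costs a factor $\pi/2$. We ask how much of this cost can be avoided by passing on something other than the median.

Call $h:\mathbb R^b\to\mathbb R$ a *monotone rule* if it is nondecreasing in each argument and

$$h(x+t\mathbf 1)=h(x)+t\qquad(x\in\mathbb R^b,\ t\in\mathbb R).$$

Examples include all convex combinations of order statistics, the Hodges–Lehmann estimator, and M-estimators with a monotone score and fixed scale. A *monotone cascade* works as follows.

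1. The observations are the leaves, at level 0, of a complete $b$-ary tree of depth $k$.
2. Each internal node $v$ applies a monotone rule $h_v$ to its children's values and obtains a value $Y_v$. The rule may depend on $v$ and $n$.
3. The estimate $T$ is the value at the root.

Level $j$ corresponds to row $j$, so a cascade runs on the remedian's $k\times b$ matrix.

### 1.1 How Robust Can a Cascade Be?

The breakdown point is the smallest fraction of the observations whose replacement can make $|T|$ arbitrarily large. For the remedian it is $(\lceil b/2\rceil/b)^k\to2^{-k}$.

**Proposition 1.1.** *For odd $b$, no monotone cascade has breakdown point above $(\lceil b/2\rceil/b)^k$.*

*Proof.* Let $u_v$ and $d_v$ be the least numbers of observations that can drive $Y_v$ to $+\infty$ and to $-\infty$. Suppose the children of $v$ satisfy $u_id_i\le A^2$, and order them so that $\rho_i=u_i/d_i$ is nondecreasing.

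Let $r$ be least such that sending the first $r$ arguments to $+\infty$ sends $h_v$ there. Raising the first $r-1$ arguments leaves $h_v$ bounded. By equivariance, lowering the other $b-r+1$ sends it to $-\infty$. Hence $u_v\le rA\sqrt{\rho_r}$ and $d_v\le(b-r+1)A/\sqrt{\rho_r}$, so $u_vd_v\le\lceil b/2\rceil^2A^2$. Induction gives $\min(u_v,d_v)\le\lceil b/2\rceil^k$ at the root. ∎

Robustness thus cannot be improved within the class, and we turn to variance.

### 1.2 Previous Work

Rousseeuw and Bassett (1990), Chao and Lin (1993) and Chen and Chen (2005) develop the remedian's limit theory. Labo (2024) obtains (1) from Chen and Chen's argument and extends it to unequal widths.

Depth-two cascades appear in distributed estimation. Volgushev, Chao and Cheng (2019) show that averaging the quantile estimates of $m$ machines is efficient for $m=o(\sqrt n/\log n)$, and that averaging requires $m=o(\sqrt n)$. Minsker and Strawn (2017) and Tu et al. (2021) give robust merging rules that improve on the $2/\pi$ efficiency of the median of means, again with $m=o(\sqrt n)$. These works analyze particular procedures. We know of no earlier sharp variance bound over all monotone local and merging rules, even at depth two.

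Algorithms that compare new data with a running estimate are not cascades, and they can do better. On randomly ordered data, McGregor and Valiant (2012) reach rank error $n^{1/3+o(1)}$ with a constant number of stored items and counters. Our bounds concern one-way aggregation, in which blocks are processed independently.

We borrow several ideas:

- Positive operators cannot cancel quadratic bias (Korovkin, 1960).
- For increasing functions, covariance controls dependence (Newman, 1980).
- A threshold keeps at most $2/\pi$ of the information in a Gaussian sum (cf. Khot et al., 2007).
- Mixtures preserve semi-log-convexity (as used by Eldan and Lee, 2018).
- A bound on an estimator's density bounds its spread (Klaassen, 1989).

Section 3.3 uses the generalized jackknife of Schucany, Gray and Owen (1971).

### 1.3 Our Contributions

We show that the exponent $k-1$ in (1) can be lowered to $\lfloor k/2\rfloor$, and that no asymptotically unbiased monotone cascade lowers it further. The efficiencies relative to the sample median are as follows.

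| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Remedian | 1 | .637 | .405 | .258 | .164 | .105 |
| Optimum | 1 | .637 | .637 | .405 | .405 | .258 |

The lower bound is the main result. It requires no symmetry or smoothness of the rules, and no limit laws for the intermediate rows.

Section 2 gives preliminaries. Section 3 treats the median, and Section 4 treats general quantiles and widths. Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Assumptions

The depth $k$ is fixed and the data are i.i.d. $F$. We estimate the $p$th quantile $\tilde\mu$, written $\bar\mu$ when $p=1/2$. Our assumption is that of Labo (2024):

> **(A)** On a neighborhood of $\tilde\mu$, the density $f=F'$ is positive and continuous, and $F''$ exists and is bounded.

Under (A), the quantile function satisfies

$$Q(u)=\tilde\mu+(u-p)/f(\tilde\mu)+O\big((u-p)^2\big)\qquad(u\to p).\tag{2}$$

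A sequence of cascades is *centered at $F$* if $\sqrt n(T-\tilde\mu)$ converges in distribution to a variable with mean zero. We write $\Phi$ and $\varphi$ for the standard normal CDF and density.

### 2.2 The Pivot

A monotone rule is 1-Lipschitz in the maximum norm, so it is differentiable almost everywhere. Its gradient is a probability vector and is unchanged by common shifts. At points of nondifferentiability we use the uniform vector in its place.

Suppose $F$ has a density. Each $Y_v$ moves at unit speed under common shifts of the data, so it also has a density. Almost surely, then, every rule is differentiable at its argument and the chain rule applies.

Given the data, walk down from the root, stepping from $v$ to its child $w$ with probability $\partial Y_v/\partial Y_w$. Let $v_j$ be the node visited at level $j$. We call the observation $X^*$ at the final leaf the *pivot*. The walk ends at leaf $i$ with probability $\partial T/\partial X_i$.

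### 2.3 A Family of Smooth Distributions

Let $Z$ be any nondegenerate normal variable with $p$th quantile 0. Put $\eta(z)=z^2/(1+z^2)$, and define

$$F_s=\text{the law of }Z+s\eta(Z),\qquad 0\le s\le1.$$

Since $|\eta'|<2/3$, each $F_s$ has a positive analytic density $f_s$. All these laws have $p$th quantile 0 and the same density at 0. That density can take any positive value through the choice of $Z$.

If $\zeta$ inverts $z\mapsto z+s\eta(z)$, then $\log f_s$ is a quadratic in $\zeta$ plus $\log\zeta'$. Because $\eta''$, $z\eta''$ and $\eta'''$ are bounded, $(\log f_s)''$ is bounded.

## 3 Optimal Asymptotic Variance

In this section $p=1/2$, $b\to\infty$ through odd values, and

$$V=\frac{(\pi/2)^{\lfloor k/2\rfloor}}{4f(\bar\mu)^2}.$$

### 3.1 The Winsorized Remedian

Fix $R>0$. The Winsorized mean

$$x\mapsto\frac1b\sum_{i=1}^b\operatorname{med}\{x_i,\ \operatorname{med}(x)-R,\ \operatorname{med}(x)+R\}\tag{3}$$

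is a monotone rule. The *Winsorized remedian* uses medians in rows $1,\dots,\lfloor k/2\rfloor+1$ and (3) in the remaining rows.

**Theorem 3.1.** *Under (A), the Winsorized remedian satisfies $\sqrt n(T-\bar\mu)\Longrightarrow\mathcal N(0,V)$. Its breakdown point is $(\lceil b/2\rceil/b)^k$.*

*Proof.* Appendix A proves the limit. Rule (3) is within $R$ of the median, so $T$ is always within $kR$ of the remedian. The two therefore have the same breakdown point. ∎

The output of row $j$ has bias $O(b^{-j})$, which averaging does not remove. It becomes negligible against $n^{-1/2}$ once $j>k/2$. Taking $R=\infty$ gives an affine-equivariant estimator with the same limit, at the cost of robustness.

### 3.2 The Lower Bound

**Theorem 3.2.** *Suppose a sequence of monotone cascades is centered at every $F$ satisfying (A). At each such $F$, its limit $L$ satisfies*

$$\Pr(|L|\le t)\le2\Phi(t/\sqrt V)-1\qquad\text{for all }t>0.\tag{4}$$

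*In particular, $\operatorname{Var}L\ge V$.*

The obstruction already occurs in the analytic family of Section 2.3. We write $\Pr_s$ and $\mathbb E_s$ for probability and expectation under $F_s$.

**Theorem 3.3.** *Consider any sequence of monotone cascades. If $k$ is odd, or if the sequence is centered at $F_0$ and $F_1$, then*

$$\limsup_{n\to\infty}\int_0^1\Pr\nolimits_s(\sqrt n\,|T|\le t)\,ds\le2\Phi(t/\sqrt V)-1\qquad\text{for all }t>0.\tag{5}$$

*Consequently $\liminf\int_0^1n\,\mathbb E_sT^2\,ds\ge V$.*

*Proof of Theorems 3.2 and 3.3.* Appendix C proves (4) and (5), using Appendix B. The second-moment bounds follow by integrating tail probabilities and applying Fatou's lemma. ∎

The argument has two parts. First, bending the data by $s\eta$ leaves the median fixed but raises $T$ at the average rate $\mathbb E\,\eta(X^*)$, to leading order. Centering therefore forces the pivot to lie within $o_P(n^{-1/4})$ of the median.

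Second, the output of row $j$ fluctuates on a scale of at least $b^{-j/2}$, which is at least $n^{-1/4}$ when $j\le k/2$. We show that in each mode of that output, essentially only one threshold is compatible with so concentrated a pivot. Each such row then loses a factor $2/\pi$.

For even $k$, Theorem 3.3 does need a condition on the bias. When $k=2$, the mean of the row medians has limit $\mathcal N(s\sigma^2,\sigma^2)$ under $F_s$, where $\sigma^2=1/(4f_0(0)^2)$. This violates (5) when $\sigma$ is small.

### 3.3 The Role of Monotonicity

**Proposition 3.4.** *Let $k\ge2$. There is a cascade of translation-equivariant rules, nonmonotone only in row 1, such that*

$$\sqrt n(T-\bar\mu)\Longrightarrow\mathcal N\big(0,1/(4f(\bar\mu)^2)\big)$$

*whenever $F$ is $C^k$ near $\bar\mu$ and $f(\bar\mu)>0$. Its breakdown point is at least $(1-o(1))2^{-k}$.*

*Proof.* See Appendix D. ∎

This cascade is centered at every $F_s$, so Theorem 3.3 fails without monotonicity.

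## 4 Optimal Variance of General Estimators

Now let $p\in(0,1)$, and give each level-$j$ node $b_j$ children, where every $b_j\to\infty$. Put $N_0=1$, $N_j=b_1\cdots b_j$ and $n=N_k$. Suppose $J\in\{0,\dots,k-1\}$ satisfies

$$N_J=O(\sqrt n),\qquad N_{J+1}/\sqrt n\to\infty.\tag{6}$$

Every sequence of widths has a subsequence with such a $J$. Set

$$V=(\pi/2)^J\,p(1-p)/f(\tilde\mu)^2.$$

**Theorem 4.1.** *Assume (6).*

*(a) There is a sequence of monotone cascades with $\sqrt n(T-\tilde\mu)\Longrightarrow\mathcal N(0,V)$ at every $F$ satisfying (A).*

*(b) Every sequence of monotone cascades that is centered at all $F$ satisfying (A) obeys (4) at each such $F$.*

*(c) Every sequence of monotone cascades obeys (5), provided that $N_J=o(\sqrt n)$ or that the sequence is centered at $F_0$ and $F_1$.*

*Proof.* See Appendices A and C. ∎

Equal widths give $J=\lfloor k/2\rfloor$, and hence the limits in Theorems 3.1–3.3.

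For $k=2$, the theorem describes $m=b_2$ machines that each send one number. Once $m\ge c\sqrt n$ for some $c>0$, no choice of monotone local and merging rules that is centered throughout (A) has efficiency above $2/\pi$.

## 5 Conclusions and Discussion

For a centered monotone cascade, the optimal variance has one factor $\pi/2$ for each row whose outputs summarize $O(\sqrt n)$ observations. The remedian is therefore optimal in this class for $k\le2$ and suboptimal for $k\ge3$. The Winsorized remedian has both the optimal variance and the optimal breakdown point.

Two questions remain open. Our proof uses translation equivariance essentially, and we do not know the optimum for rules that are only nondecreasing. We also do not know the optimum for nonmonotone, affine-equivariant rules under (A) alone, since Proposition 3.4 assumes more smoothness.

## Appendix A. Proof of Theorem 4.1(a)

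We use the following consequence of Cule and Samworth (2010, Proposition 2). If log-concave densities converge weakly to a normal law, then they converge uniformly and all their moments converge.

**Lemma A.1.** *Let $A=A_n$ have log-concave densities that converge, uniformly near 0, to a function that is continuous at 0 with value $d>0$. Suppose $a_n=\Pr(A\le0)\to a\in(0,1)$. Let $A_{(r)}$ be the $r$th smallest of $b\to\infty$ independent copies, where $r=ba_n+(x+o(1))\sqrt b$. Then $\sqrt b\,A_{(r)}$ has a log-concave density converging uniformly to that of $\mathcal N(x/d,\,a(1-a)/d^2)$, and all moments converge.*

*Proof.* If $A$ has CDF $H$, the density of $A_{(r)}$ is proportional to $H^{r-1}(1-H)^{b-r}H'$. This is a product of log-concave functions. By the central limit theorem,

$$\Pr(\sqrt b\,A_{(r)}\le y)=\Pr\!\Big(\operatorname{Bin}\big(b,\,a_n+\tfrac{dy+o(1)}{\sqrt b}\big)\ge r\Big)\to\Phi\!\left(\frac{dy-x}{\sqrt{a(1-a)}}\right).\qquad∎$$

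**The construction.** Put $p_0=p$. For $j\le J$, row $j$ returns its order statistic of rank $r_j=\lceil b_jp_{j-1}\rceil$, where

$$p_j=\Pr(\operatorname{Bin}(b_j,p_{j-1})\ge r_j).$$

On uniform data, its output $W_j$ satisfies $\Pr(W_j\le p)=p_j$. Lemma A.1 and induction give $p_j\to1/2$ and

$$\sqrt{N_j}(W_j-p)\Longrightarrow\mathcal N\big(0,(\pi/2)^{j-1}p(1-p)\big).$$

Row $J+1$ interpolates linearly between two adjacent order statistics. We choose its fractional rank so that, on uniform data, its output $W$ has mean exactly $p$. Lemma A.1 with $x=\pm\epsilon$ shows that this rank exists for large $n$ and equals $b_{J+1}p_J+o(\sqrt{b_{J+1}})$.

Later rows use (3). For $p=1/2$ and odd widths, symmetry makes all the ranks central, so we obtain the Winsorized remedian.

**The limit.** Put $N=N_{J+1}$ and $m=n/N$. Let $W^-\le W\le W^+$, where $W^\pm$ are the two order statistics being interpolated. After centering at $p$ and scaling by $\sqrt N$, all three converge with all moments to $\mathcal N(0,(\pi/2)^Jp(1-p))$.

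Write the data as $Q$ applied to uniform variables. Order statistics commute with $Q$, so each output of row $J+1$ is the same interpolation of $Q(W^-)$ and $Q(W^+)$.

By (6), $m/N\to0$. Chebyshev's inequality and a union bound then place all $2m$ values $W_i^\pm$ in any fixed neighborhood of $p$, with probability tending to one. For a small enough neighborhood, no Winsorization occurs and (2) gives

$$T-\tilde\mu=\frac1{mf(\tilde\mu)}\sum_{i=1}^m(W_i-p)+O\!\left(\frac1m\sum_{i=1}^m\sum_\pm(W_i^\pm-p)^2\right).$$

The remainder is $O_P(1/N)=o_P(n^{-1/2})$. If $J+1=k$, then $m=1$ and the result follows. Otherwise $m\to\infty$, and Lyapunov's theorem applies. ∎

## Appendix B. A Concentrated Pivot Limits Precision

In this appendix $F$ is fixed, with $F(0)=p$. Its density $f$ is positive and $C^2$ on $\mathbb R$, and $(\log f)''\ge-K$ for some $K>0$. Put $\kappa=\sqrt{K/(2\pi)}$. Constants $C$ and $C_0$ depend only on $K$.

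For a node $v$ with $N$ leaves below it, let $G_v$ and $g_v$ be the CDF and density of $\sqrt N\,Y_v$. Define

$$U_v=G_v(\sqrt N\,Y_v),\qquad\gamma_v=g_v\circ G_v^{-1}.$$

At each level, the $U_v$ are independent and uniform on $(0,1)$.

**Lemma B.1.** *Let $\omega:\mathbb R^N\to[0,1]$ be a measurable function of the data below $v$ that is invariant under common shifts. The measure $B\mapsto\mathbb E[\omega\,1\{\sqrt N\,Y_v\in B\}]$ has density*

$$g_\omega(y)=\int_{\mathbf 1^\perp}\omega(z)\prod_{i=1}^Nf\big(z_i-Y_v(z)+y/\sqrt N\big)\,dz\ \le\ \kappa.\tag{7}$$

*Either $g_\omega\equiv0$, or $g_\omega>0$ and $\sqrt{\log(\kappa/g_\omega)}$ is $\sqrt{K/2}$-Lipschitz. Moreover, $\gamma_v^{4/3}$ is $C$-Lipschitz on $[0,1]$ and vanishes at both ends.*

*Proof.* The formula is Fubini's theorem along lines parallel to $\mathbf 1$.

Suppose $g>0$ and $\log g(y)+Ky^2/2$ is convex. Let $D$ be a one-sided derivative of $\log g$ at $y$. Then $g(y+x)\ge g(y)e^{Dx-Kx^2/2}$, and integrating in $x$ gives

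$$g(y)\le\kappa\,e^{-D^2/(2K)}\int g.\tag{8}$$

Each product in (7) has this convexity property, so (8) gives $g_\omega\le\kappa$. By Hölder's inequality, a nonzero $g_\omega$ inherits the property. Then (8) gives $D^2\le2K\log(\kappa/g_\omega)$, which is the first Lipschitz bound.

For $\omega=1$ we have $\gamma_v'=D$ almost everywhere, so $\gamma_v^{1/3}|\gamma_v'|\le C$. Finally, $\int du/\gamma_v$ diverges at both ends because $G_v^{-1}$ is unbounded there. Hence $\gamma_v$ vanishes at both ends. ∎

For the next two lemmas, fix a node $v$ and let $w$ range over its $m$ descendants at some lower level. Give each $w$ an absolutely continuous function $\tau_w\ge0$ on $[0,1]$ that vanishes at both ends and has $\tau_w'\in L^2$. Put

$$S=-\frac1{\sqrt m}\sum_w\tau_w'(U_w),\qquad\sigma^2=\frac1m\sum_w\int_0^1(\tau_w')^2,\qquad c(u)=\mathbb E[S\,1\{U_v>u\}].\tag{9}$$

Then $S$ has mean zero and variance $\sigma^2$. By Cauchy–Schwarz, $|c(u)-c(u')|\le\sigma|u-u'|^{1/2}$. Also $c(0)=c(1)=0$, so $|c|\le\sigma$.

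**Lemma B.2.** *For almost every $u$,*

$$\frac{c(u)}{\gamma_v(u)}=\mathbb E\left[\sum_w\frac{\partial Y_v}{\partial Y_w}\,\frac{\tau_w(U_w)}{\gamma_w(U_w)}\ \middle|\ U_v=u\right].$$

*Proof.* Let $\chi$ be a nondecreasing $C^1$ function on $[0,1]$. Integration by parts in each $U_w$ gives

$$\int\chi'c=\mathbb E[\chi(U_v)S]=\frac1{\sqrt m}\sum_w\mathbb E\left[\chi'(U_v)\frac{\partial U_v}{\partial U_w}\tau_w(U_w)\right].$$

Now substitute

$$\frac{\partial U_v}{\partial U_w}=\sqrt m\,\frac{\gamma_v(U_v)}{\gamma_w(U_w)}\,\frac{\partial Y_v}{\partial Y_w}.\qquad∎$$

Write $\Lambda(\theta)=\varphi(\Phi^{-1}(\theta))$. Comparing the Gaussian measures of a square and its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Equivalently,

$$\Lambda(\theta)^2\le\tfrac2\pi\,\theta(1-\theta).\tag{10}$$

**Lemma B.3.** *Suppose $|\tau_w'|\le M$ for all $w$. For $0\le a_-<a<a_+\le1$,*

$$c(a)\le\sigma\,(a_+-a_-)\,\Lambda\!\left(\frac{a_+-a}{a_+-a_-}\right)+2c(a_-)+3c(a_+)+\frac{4M}{\sqrt m}.$$

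*Proof.* We may assume $\sigma>0$. Let $\xi$ be standard normal and let $\chi$ be 1-Lipschitz. Stein's equation

$$\sigma^2\zeta'(x)-x\zeta(x)=\chi(x)-\mathbb E\chi(\sigma\xi)$$

has a solution with $|\zeta|\le2$, $|\zeta'|\le1/\sigma$ and $|\zeta''|\le2/\sigma^2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4, rescaled).

Let $B=\{U_v>u\}$ and $S_w=-\tau_w'(U_w)/\sqrt m$. Given the other coordinates, $B$ says that $U_w$ exceeds some threshold $u'$. The conditional expectation of $1_BS_w$ is therefore $\tau_w(u')/\sqrt m\ge0$. Hence

$$\Big|\sum_w\mathbb E[1_BS_w\zeta(S-S_w)]\Big|\le2c(u).$$

Taylor's theorem gives $|\zeta(S)-\zeta(S-S_w)-S_w\zeta'(S)|\le S_w^2/\sigma^2$. We also have

$$\sum_w\mathbb E|S_w|^3\le\frac{\sigma^2M}{\sqrt m},\qquad\mathbb E\Big|\sum_wS_w^2-\sigma^2\Big|\le\frac{\sigma M}{\sqrt m}.$$

Combining these bounds yields

$$\big|\mathbb E\big[1_B\big(\chi(S)-\mathbb E\chi(\sigma\xi)\big)\big]\big|\le2c(u)+2M/\sqrt m.\tag{11}$$

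Put $\theta=(a_+-a)/(a_+-a_-)$ and $z=\sigma\Phi^{-1}(1-\theta)$. Then

$$c(a)\le c(a_+)+z(a_+-a)+\mathbb E\big[(S-z)_+\,1\{a_-<U_v\le a_+\}\big].$$

Apply (11) at $u=a_\pm$ with $\chi(x)=(x-z)_+$. The identity $z\theta+\mathbb E(\sigma\xi-z)_+=\sigma\Lambda(\theta)$ completes the proof. ∎

**Proposition B.4.** *Fix $t>0$ and $0\le J<k$. Put $\mathcal E=\{\sqrt n|T|\le t\}$ and*

$$I_j=(2/\pi)^jf(0)^2/(p(1-p)).$$

*Suppose that*

$$\Pr\big(\mathcal E,\ \sqrt{N_J}\,|X^*|>\delta\big)\to0\qquad\text{for every }\delta>0.\tag{12}$$

*Then $\limsup\Pr(\mathcal E)\le2\Phi(t\sqrt{I_J})-1$.*

*Proof.* For functions $\tau_v$ attached to the level-$j$ nodes, write $\tau[j]=\tau_{v_j}(U_{v_j})$, where $v_j$ is the node visited by the walk of Section 2.2. We write $G$ and $g$ for the root's $G_v$ and $g_v$.

Both $T$ and the probability of visiting $v$ depend on the data below $v$ only through $Y_v$. This gives a Markov property. Given $v_j=v$ and $Y_v$, the data below $v$ and the rest of the walk are independent of $\mathcal E$. They have the same conditional law as for a walk started at $v$.

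**Step 1: the walk avoids low density.** Lemma B.1 gives $\gamma_w(u)\le C_0\min(u,1-u)^{3/4}$. For $\alpha>0$ and $j<k$, give every level-$j$ node the function

$$\tau(u)=\min\{\alpha,\ C_0\min(u,1-u)^{3/4}\}.$$

Then $\|\tau'\|_2\le C\alpha^{1/3}$, and $\tau\ge\gamma_w$ wherever $\gamma_w<\alpha$. Lemma B.2 at the root yields

$$\Pr(\mathcal E,\ \gamma[j]<\alpha)\le\mathbb E\left[1_{\mathcal E}\frac{\tau[j]}{\gamma[j]}\right]=\int_{-t}^tc(G(y))\,dy\le Ct\alpha^{1/3}.\tag{13}$$

**Step 2: the induction hypothesis.** We prove the following for $j=0,\dots,J$. For every $\epsilon>0$ there is an $M$ such that, for all large $n$, the level-$j$ nodes carry Lipschitz functions $\tau_v$ with these properties:

1. $0\le\tau_v\le M\gamma_v$ and $|\tau_v'|\le M$.
2. The root mean square of $\|\tau_v'\|_2$ over the level is at most $\sqrt{I_j}+\epsilon$.
3. $\mathbb E[1_{\mathcal E}(1-\tau[j]/\gamma[j])_+]\le\epsilon$.

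For $j=0$, use the tent function with height $f(0)$ at $p$ and feet sufficiently close to, but distinct from, 0 and 1. Properties 1 and 2 hold because $f(0)^2(1/p+1/(1-p))=I_0$. Property 3 follows from (12), since $\tau/\gamma$ is continuous and equals 1 at $p$.

Now let $1\le j\le J$, and take such functions at level $j-1$. For each level-$j$ node $v$, define $c_v$ and $\sigma_v\le M$ from its children by (9). Lemma B.2 and continuity give $0\le c_v\le M\gamma_v$. The Markov property, Lemma B.2 and Jensen's inequality give

$$\mathbb E\big[1_{\mathcal E}(1-c[j]/\gamma[j])_+\big]\le\epsilon.\tag{14}$$

Choose four constants in the following order. None depends on $n$ or $v$.

- Choose $\alpha<\kappa$ so that the bound in (13) is at most $\epsilon$.
- By Lemma B.1, choose $\lambda>0$ so that $\gamma_v(u)\ge\alpha$ implies $(u-\lambda,u+\lambda)\subset\{\gamma_v>\alpha/2\}$.
- Choose $\beta\in(0,\alpha/2]$ with $5M\beta/\lambda\le\epsilon$.
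- Choose $\delta\in(0,1/2]$ so small that

$$\sqrt{\log(1/\delta)}>\sqrt{\log(2\kappa/\alpha)}+\sqrt{K/2}\,/\beta,\qquad\frac{2\kappa\delta M}\lambda+M\sqrt{2\kappa\delta}\le\epsilon\alpha.\tag{15}$$

**Step 3: each mode has one useful threshold.** Fix $v$ at level $j$. For $y\in\mathbb R$, define the shift-invariant weight

$$\omega_y(x)=\sum_i\frac{\partial Y_v}{\partial x_i}(x)\ 1\big\{|y+\sqrt{N_j}\,(x_i-Y_v(x))|>\delta\big\}.$$

Consider a walk started at $v$. By (7), $g_{\omega_y}(y)/g_v(y)$ is the conditional probability that $\sqrt{N_j}|X^*|>\delta$, given $\sqrt{N_j}Y_v=y$.

Call $y$, and also $u=G_v(y)$, *good* if $g_v(y)\ge\alpha$ and this conditional probability is at most $\delta$. We have $N_j\le N_J$. So (12), (13), the Markov property and Markov's inequality give

$$\Pr(\mathcal E,\ U_{v_j}\text{ is not good})\le\epsilon+o(1).\tag{16}$$

Suppose that good points $u_1=G_v(y_1)$ and $u_2=G_v(y_2)$ lie in the same component of $\{\gamma_v>\beta\}$. Then $|y_1-y_2|\le1/\beta$. If $|y_1-y_2|>2\delta$, then $\omega_{y_1}+\omega_{y_2}\ge1$, and hence

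$$g_{\omega_{y_1}}(y_2)\ge(1-\delta)g_v(y_2)\ge\alpha/2,\qquad g_{\omega_{y_1}}(y_1)\le\delta\kappa.$$

By the first inequality in (15), this contradicts Lemma B.1. Therefore

$$|u_1-u_2|\le2\kappa\delta.\tag{17}$$

**Step 4: the row loses a factor $2/\pi$.** In each component $(a_-,a_+)$ of $\{\gamma_v>\beta\}$ that contains a good point, select one good point $a$. On that component, let $\tau_v$ be the tent with feet $a_\pm$ and height $c_v(a)$ at $a$. Set $\tau_v=0$ elsewhere.

Both $a-a_-$ and $a_+-a$ are at least $\lambda$, so there are at most $1/(2\lambda)$ tents. Since $c_v\le M$, we have $|\tau_v'|\le M/\lambda$ and $\tau_v\le(M/\beta)\gamma_v$. This is property 1, with a new constant.

At every good $u$, (17) and the second inequality in (15) give

$$|\tau_v(u)-c_v(u)|\le\epsilon\alpha\le\epsilon\gamma_v(u).$$

Together with (14) and (16), this proves property 3 with $4\epsilon$ in place of $\epsilon$.

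For one tent, put $\ell=a_+-a_-$ and $\theta=(a_+-a)/\ell$. Its derivative has $L^2$ norm $c_v(a)/\sqrt{\ell\theta(1-\theta)}$. Here $1/(\ell\theta(1-\theta))\le2/\lambda$, and $c_v(a_\pm)\le M\beta$. By Lemma B.3 and (10), the norm is at most

$$\sigma_v\sqrt{2\ell/\pi}+\big(5M\beta+4M/\sqrt{b_j}\big)\sqrt{2/\lambda}.$$

The lengths $\ell$ sum to at most one. Minkowski's inequality over the tents therefore gives, for large $n$,

$$\|\tau_v'\|_2\le\sqrt{2/\pi}\,\sigma_v+\big(5M\beta+4M/\sqrt{b_j}\big)/\lambda\le\sqrt{2/\pi}\,\sigma_v+2\epsilon.$$

The root mean square of the $\sigma_v$ is at most $\sqrt{I_{j-1}}+\epsilon$. Thus property 2 holds with $3\epsilon$. Since $\epsilon$ was arbitrary, the induction is complete.

**Step 5: the root.** Use the level-$J$ functions in (9) at the root, where $m=n/N_J\to\infty$. Lemma B.2, Jensen's inequality and property 3 give

$$\int_{-t}^t\big(g(y)-c(G(y))\big)_+\,dy\le\epsilon.$$

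Lemma B.3 with $a_-=0$ and $a_+=1$ gives $c\le(\sqrt{I_J}+\epsilon)\Lambda+o(1)$ uniformly. As $\epsilon$ is arbitrary,

$$\int_{-t}^t\big(g-\sqrt{I_J}\,\Lambda(G)\big)_+\,dy\to0.$$

The functions $G$ are $\kappa$-Lipschitz, so every subsequence has a further subsequence converging uniformly on $[-t,t]$. Any limit $H$ satisfies $H'\le\sqrt{I_J}\,\Lambda(H)$ almost everywhere. Thus $\Phi^{-1}\circ H$ is $\sqrt{I_J}$-Lipschitz where $0<H<1$. By continuity, either $H$ is constant or $0<H<1$ on all of $[-t,t]$. In both cases,

$$H(t)-H(-t)\le\sup_z\big[\Phi(z+2t\sqrt{I_J})-\Phi(z)\big]=2\Phi(t\sqrt{I_J})-1.\qquad∎$$

## Appendix C. Proof of Theorem 4.1(b) and (c)

We begin with a comparison principle. Suppose two data distributions are stochastically ordered and share their $p$th quantile. If a monotone cascade is centered at both, then its two limit laws are stochastically ordered and have the same mean. Hence they coincide.

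**Part (c).** Fix $t>0$, and let $\phi(y)=\operatorname{med}\{-t,y,t\}$. Couple the samples by $X_i^s=Z_i+s\eta(Z_i)$, and put

$$\Delta_n=\mathbb E\phi\big(\sqrt n\,T(X^1)\big)-\mathbb E\phi\big(\sqrt n\,T(X^0)\big).$$

Always $0\le\Delta_n\le2t$. If the cascade is centered at $F_0$ and $F_1$, the comparison principle gives $\Delta_n\to0$. Under either hypothesis of (c), therefore, $N_J\Delta_n/\sqrt n\to0$.

The map $s\mapsto\phi(\sqrt n\,T(X^s))$ is Lipschitz. For each $s$, the chain rule applies almost surely. By Fubini's theorem,

$$\Delta_n=\sqrt n\int_0^1\mathbb E_s\big[1_{\mathcal E}\,\eta(Z^*)\big]\,ds,$$

where $Z^*$ is the $Z_i$ at the pivot's leaf.

We have $|X^*|\le\frac32|Z^*|$. For $\delta\le1$, the event $\sqrt{N_J}|X^*|>\delta$ thus implies $\eta(Z^*)\ge\delta^2/(4N_J)$. Consequently

$$\int_0^1\Pr\nolimits_s\big(\mathcal E,\ \sqrt{N_J}|X^*|>\delta\big)\,ds\le\frac{4N_J\Delta_n}{\delta^2\sqrt n}\to0.$$

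By a diagonal argument over $\delta=1,\frac12,\frac13,\dots$, every subsequence has a further subsequence along which (12) holds for almost every $s$. Proposition B.4 applies to each such $F_s$, with $I_J=1/V$. The reverse Fatou lemma gives (5).

**Part (b).** By equivariance, assume $\tilde\mu=0$. Choose $Z$ so that $f_0(0)=f(0)$.

The limits at $F_0$ and $F_1$ coincide. Since $T(X^0)\le T(X^s)\le T(X^1)$, every $F_s$ has this same limit. Part (c) gives (4) for it at continuity points, and right continuity extends (4) to all $t$.

It remains to show that $F$ and $F_0$ have the same limit. Let $Q$ and $Q_0$ be their quantile functions. By (2), there are $A,\epsilon>0$ such that

$$q(u)=(u-p)/f(0)+A(u-p)^2$$

has positive derivative and dominates both $Q$ and $Q_0$ on $[p-\epsilon,p+\epsilon]$. Define

$$Q^+(u)=\begin{cases}\max\{Q(u),Q_0(u)\},&u<p-\epsilon,\\ q(u),&|u-p|\le\epsilon,\\ \max\{Q(u),Q_0(u),q(p+\epsilon)\},&u>p+\epsilon.\end{cases}$$

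This function is nondecreasing. For uniform $U$, the law of $Q^+(U)$ satisfies (A), has $p$th quantile 0, and stochastically dominates both $F$ and $F_0$. Two applications of the comparison principle finish the proof. ∎

## Appendix D. Proof of Proposition 3.4

For $l=0,\dots,k$, put $r_l=(b+1)/2+\lfloor l\sqrt b\rfloor$. For the order statistics of $b$ uniform variables, let $A_l=\sqrt b\,(U_{(r_l)}-\frac12)$. By Lemma A.1, $A_l\Longrightarrow\mathcal N(l,\frac14)$ with all moments. The beta law of uniform spacings gives $\operatorname{Var}(A_l-A_0)\to0$.

Choose weights $a_l$ solving

$$\sum_{l=0}^ka_l\,\mathbb EA_l^q=1\{q=0\},\qquad q=0,\dots,k.$$

The coefficient $\mathbb EA_l^q$ converges to a monic polynomial of degree $q$ in $l$. The limiting determinant is therefore a nonzero Vandermonde determinant. For large $b$, the weights exist and are bounded. Also $\sum_la_lA_l-A_0$ has mean zero and vanishing variance.

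Let row 1 return $\sum_la_lx_{(r_l)}$, and let all later rows use (3). By the moment bounds and a union bound, all the uniform order statistics used in row 1 tend to $1/2$ simultaneously in probability. With probability tending to one, no Winsorization occurs, and $T$ is the mean of the $b^{k-1}$ outputs of row 1.

Expand $Q$ to order $k$ at $1/2$ in each output, and average.

- The linear term gives the stated normal limit.
- For $2\le q\le k$, the term of order $q$ has mean zero and variance $O(b^{-q-k+1})=o(1/n)$.
- The remainder is $o_P(b^{-k/2})$, because $Q^{(k)}$ is continuous and $\mathbb E|A_l|^k$ is bounded.

Finally, breaking a row-1 output requires at least $(b+1)/2-k\sqrt b$ observations. Breaking any later output requires $(b+1)/2$ broken inputs. This gives the breakdown bound. ∎
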